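\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\DD}{\mathcal D}
\newcommand{\FF}{\mathcal F}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp degree thresholds for\\ constrained polynomial likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The polynomial likelihood ratio (PLR) of Almeida, Masini and Schneider is the non-negative polynomial of degree $n$ and least norm that reproduces the moments of a distribution up to order $m$. We determine exactly how fast $n$ must grow with $m$ for the PLR to converge to every square-integrable likelihood ratio. For a Gaussian reference law in any dimension the condition is $n^{1/m}/m^{2/5}\to\infty$, and the same theorem covers Gamma, Beta and generalized hyperbolic laws. Above the threshold, the error is at most that of the unconstrained orthogonal expansion, plus a super-exponentially small term. For ratios bounded away from zero on an interval the threshold is polynomial, of order $m^{7/5}$ under the uniform law. We also show that feasibility alone does not imply convergence.
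\end{abstract}

\section{Introduction}\label{sec:intro}

An orthogonal polynomial expansion of a likelihood ratio matches moments up to order $m$ with a polynomial of degree $m$. If the polynomial must also be non-negative, its degree $n$ generally has to be larger. In this paper, we determine how much larger, and we bound the error of the resulting approximation.

Orthogonal expansions are a standard way to approximate transition densities from moments \citep{as02,fms13}, but they can be negative. \citet[AMS]{ams} address this with the polynomial likelihood ratio (PLR), the sum-of-squares (s.o.s.) polynomial of least norm with the prescribed moments. Their main theorem (Theorem 3.2) asserts that the PLR converges in $L^2$ as $m\to\infty$, with $n=n(m)$ taken high enough for the program to be feasible. It provides neither a degree nor a rate.

Our main result, Theorem \ref{th:main}, provides both. For a large class of reference laws on each of the three state spaces of AMS, it gives a growth condition on $n(m)$ that is \emph{necessary and sufficient} for convergence to every square-integrable ratio. Under this condition the PLR is as accurate as the orthogonal expansion, with constant one, up to a remainder that decays faster than any geometric sequence. The required degrees are large because the ratio may nearly vanish. For Beta references and ratios bounded away from zero, Theorem \ref{th:poly} gives exact polynomial thresholds, one for each order of integrability.

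A condition on the degree beyond feasibility cannot be avoided. Proposition \ref{pr:counter} exhibits a ratio, bounded above and away from zero, for which every program is strictly feasible and the PLR does not converge. The theorem of AMS therefore needs such a condition.\footnote{Its proof treats the error of the PLR as orthogonal to all polynomials of degree $n$. The constraints give this orthogonality only up to degree $m$.}

A related literature relaxes at least one of our requirements. \citet{bl91} prove convergence of moment-matching estimates that are non-negative but not polynomial, and we borrow their comparison of norms. \citet{hlm14} prove convergence of non-negative polynomials on compact sets without exact moment matching. \citet{cll23} obtain spectral accuracy for trigonometric polynomials with a fixed set of moments and positivity on a grid. Starting from \citet{las11}, s.o.s.\ densities have been studied in optimization. In that line, \citet{dkl18} give rates for a fixed set of approximate moment constraints, and \citet{hen25} proves qualitative $L^2$ density results. We know of no earlier degree threshold for a growing number of exact moments.

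The paper proceeds as follows. Section \ref{sec:setup} fixes notation, Section \ref{sec:dual} states the inequality behind the upper bounds, and Section \ref{sec:prop} contains the main results. Section \ref{sec:appl} evaluates the thresholds for common reference laws, and Section \ref{sec:concl} concludes. The Appendix collects polynomial inequalities and all proofs.

\section{Constrained polynomial likelihood with many moments}

\subsection{Set-up and notation}\label{sec:setup}

Let $D$ be $\reals^d$, $\reals_+$ or $[-1,1]$, and let $\PP$ be a probability measure on $D$ with Lebesgue density $p$ and finite moments. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2_\PP$, and $\norm{\cdot}_s$ for the norm of $L^s_\PP$. Let $\reals[t]_m$ be the polynomials of degree at most $m$, let $\Pi_m$ be the orthogonal projection onto them, and put
\[
E_m(f):=\norm{f-\Pi_mf}.
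\]
A \emph{likelihood ratio} is a function $f=d\QQ/d\PP\ge0$ with $(f,1)=1$. Those with $\norm f\le B$ form the set $\FF_B$. Positive constants $c,C$ may change from line to line. They depend only on $\PP$ and on the exponents of the norms involved.

Throughout, $n\ge m\ge1$ and $n$ is even. For $D=\reals^d$, let $M_n$ be the cone of s.o.s.\ polynomials of degree at most $n$. In the other two cases, let $M_n$ consist of the polynomials of degree at most $n$ that are non-negative on $D$. These cones are closed, and by the Markov--Luk\'acs theorem they are the cones of AMS \citep[see][]{sch17}.

\begin{definition}[PLR]
For $f\in L^2_\PP$, the PLR $\xi_n^{(m)}$ is the solution of
\begin{equation}\label{eq:program}
\underset{\sigma\in M_n}{\text{minimize}}\ \norm{\sigma},\quad\text{subject to }\Pi_m\sigma=\Pi_mf .
\end{equation}
It exists and is unique when the program is feasible. For $D=[-1,1]$, the program is \emph{strictly feasible} if some feasible $\sigma$ is strictly positive on $D$.
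\end{definition}

We say that a function $p_0$ on $D$ has \emph{tail order} $\alpha$ if, for some $L\ge1$,
\[
L^{-1}e^{-L|t|^\alpha}\le p_0(t)\le Le^{-|t|^\alpha/L},
\]
and $p_0(t')\le Lp_0(t)$ whenever $|t'-t|\le(1+|t|)^{-L}$.

\begin{assumption}[Reference law]\label{ass:ref}
One of the following holds.
\begin{enumerate}
\item[(A)] $D=\reals^d$ and $p$ has tail order $\alpha\ge1$. Put $\beta:=\alpha$.
\item[(B)] $D=\reals_+$ and $p(t)=t^{a-1}p_0(t)$, where $a\ge1/2$ and $p_0$ has tail order $\alpha\ge1/2$. Put $\beta:=2\alpha$.
\item[(C)] $D=[-1,1]$ and $p(t)\propto(1-t)^{a-1}(1+t)^{b-1}$ with $a\ge b\ge1/2$. Put $\alpha:=\beta:=\infty$ and $\gamma:=2a$.
\end{enumerate}
\end{assumption}

Two scales govern the problem:
\[
R_m:=m^{1/\alpha},\qquad
\Omega_n:=\begin{cases}n^{1-1/\beta},&\beta>1,\\ \log n,&\beta=1.\end{cases}
\]
Informally, moments of order $m$ are sensitive to mass at distance $R_m$, and a polynomial tilt of degree $n$ can produce features of width $1/\Omega_n$.

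\subsection{The dual of the constrained projection}\label{sec:dual}

We study program \eqref{eq:program} through the function
\[
H_n(q):=\max\{(q,\sigma):\sigma\in M_n,\ \norm\sigma\le1\}.
\]
Write $q_+:=\max(q,0)$, and let $N(q)$ be the sum of the absolute values of the monomial coefficients of $q$. Clearly $H_n(q)\le\norm{q_+}$. An approximate reverse inequality controls the PLR.

\begin{proposition}[Duality]\label{pr:dual}
\begin{enumerate}
\item[(i)] Program \eqref{eq:program} has a feasible point of norm at most $\tau$ if and only if $(q,f)\le\tau H_n(q)$ for all $q\in\reals[t]_m$.
\item[(ii)] Let $0<\eta\le1$ and $0\le 2B\eps\le\eta\kappa$. Suppose that for all $q\in\reals[t]_m$ and $g\in\FF_B$,
\[
\norm{q_+}\le(1+\eta)H_n(q)+\eps N(q),\qquad (|q|,g)\ge\kappa N(q).
\]
Then for each $f\in\FF_B$ the PLR exists, and $\norm{\xi_n^{(m)}-f}\le E_m(f)+4B\sqrt\eta$.
\end{enumerate}
\end{proposition}

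The next result supplies the reverse inequality, and is our main tool.

\begin{proposition}[Positive parts of polynomials]\label{pr:key}
\begin{enumerate}
\item[(i)] In case (C), for $1\le s\le2$, $0<\eta\le1$ and $q\in\reals[t]_m$,
\[
\norm{q_+}_s\le(1+\eta)H_n(q)+C\Big(\frac m{\eta n}\Big)^{2+1/s}\norm q_s .
\]
\item[(ii)] Under Assumption \ref{ass:ref}, fix $K\ge1$ and $0<\theta<1$. If $m$ is large and $\Omega_n\ge(KR_m)^{2m/5}$, then for all $q\in\reals[t]_m$,
\[
\norm{q_+}\le(1+\theta^m)H_n(q)+\big(CK^{-1}\theta^{-5/2}\big)^mN(q).
\]
\end{enumerate}
\end{proposition}

The exponent $5/2$ comes from the parabola $\eps^2-t^2$. Its positive part has norm of order $\eps^{5/2}$, and is too narrow for $M_n$ to detect when $\eps$ is small compared with $1/\Omega_n$. The proof shows that this is essentially the only way in which $H_n(q)$ can fall short of $\norm{q_+}$.

\subsection{Properties of solutions}\label{sec:prop}

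\subsubsection{Square-integrable likelihood ratios}

From here on, $n(m)\ge m$ is an arbitrary sequence of even integers.

\begin{theorem}[Exact threshold and rate]\label{th:main}
Under Assumption \ref{ass:ref}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\Omega_{n(m)}^{1/m}\big/R_m^{2/5}\to\infty$.
\item[(b)] For each likelihood ratio $f\in L^2_\PP$, program \eqref{eq:program} with $n=n(m)$ is feasible for all large $m$.
\item[(c)] For each likelihood ratio $f\in L^2_\PP$, the PLR $\xi^{(m)}_{n(m)}$ exists for all large $m$ and converges to $f$ in $L^2_\PP$.
\item[(d)] For all $B\ge1$ and $\rho>0$ there is $m_0$ such that, for $m\ge m_0$ and all $f\in\FF_B$, the PLR exists and
\begin{equation}\label{eq:oracle}
\norm{\xi^{(m)}_{n(m)}-f}\le E_m(f)+\rho^m .
\end{equation}
\end{enumerate}
\end{theorem}

By \eqref{eq:oracle}, every algebraic or geometric rate known for the orthogonal expansion passes to the PLR with the same leading constant. This holds even if $f$ vanishes on open sets, and even though $M_n$ omits some non-negative polynomials when $d\ge2$.

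A slightly stronger growth condition removes all regularity requirements on $p$.

\begin{proposition}[General references]\label{pr:general}
Suppose only that $\PP$ has a density and that $\int e^{c|t|}d\PP<\infty$ for some $c>0$. If $(\log n(m))^{1/m}/m\to\infty$, then statements (b), (c) and (d) of Theorem \ref{th:main} hold.
\end{proposition}

\subsubsection{Likelihood ratios bounded away from zero}

On an interval, much smaller degrees suffice once $f$ stays away from zero. Infima and suprema of $f$ are understood as essential ones.

\begin{proposition}[Linear degree]\label{pr:linear}
In case (C), let $0<\inf f\le\sup f<\infty$ and $n\ge Cm\sup f/\inf f$. Then the PLR exists, $\norm{\xi_n^{(m)}}\le\norm f$, and
\[
\norm{\xi_n^{(m)}-f}\le\tfrac2{\sqrt3}\,E_m(f).
\]
\end{proposition}

Unbounded ratios require a superlinear degree, with an exponent determined by their integrability.

\begin{theorem}[Polynomial thresholds]\label{th:poly}
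In case (C), let $2\le r\le\infty$. The PLR $\xi^{(m)}_{n(m)}$ exists for large $m$ and converges to $f$ in $L^2_\PP$, for every likelihood ratio $f\in L^r_\PP$ with $\inf f>0$, if and only if
\begin{equation}\label{eq:poly}
\liminf_{m\to\infty}\frac{n(m)}{m^{1+\gamma/(3r-1)}}>0\quad(r<\infty),
\qquad \frac{n(m)}m\to\infty\quad(r=\infty).
\end{equation}
\end{theorem}

\subsubsection{Feasibility without convergence}

The necessity parts of both theorems are proved by making the program infeasible. Convergence can also fail when no program is infeasible.

\begin{proposition}[Feasibility is not enough]\label{pr:counter}
In case (C), suppose that $n(m)\ge2m$ and that \eqref{eq:poly} fails. Then there is a likelihood ratio $f\in L^r_\PP$ with $\inf f>0$ such that program \eqref{eq:program} with $n=n(m)$ is strictly feasible for every $m$, but no sequence of feasible points, one for each $m$, converges to $f$. In particular the PLR does not converge to $f$.
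\end{proposition}

For example, this applies to the uniform law with $n(m)=2m$ and $r=\infty$.

\section{Applications}\label{sec:appl}

\subsection{Density expansions}

The Gaussian, Gamma and Beta laws underlie the Hermite, Laguerre and Jacobi expansions. With shape parameters at least $1/2$, they satisfy Assumption \ref{ass:ref}. Our theorems give the following necessary and sufficient conditions for convergence.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Reference law & Likelihood ratios & Condition\\
\hline
Gamma & $L^2_\PP$ & $n^{1/m}/m^{4/5}\to\infty$\\
Gaussian on $\reals^d$ & $L^2_\PP$ & $n^{1/m}/m^{2/5}\to\infty$\\
Beta & $L^2_\PP$ & $n^{1/m}\to\infty$\\
Uniform & $L^2_\PP$, $\inf f>0$ & $\liminf n/m^{7/5}>0$\\
Arcsine & $L^2_\PP$, $\inf f>0$ & $\liminf n/m^{6/5}>0$\\
Beta & $L^\infty_\PP$, $\inf f>0$ & $n/m\to\infty$\\
\hline
\end{tabular}
\end{center}
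Each condition refers to a whole class of ratios. A particular model may need a far smaller degree.

\subsection{References with exponential tails}

For option-implied distributions, AMS use a generalized hyperbolic reference. For non-degenerate parameters its density is comparable to $(1+|t|)^{\lambda-1}e^{-c_1|t|+c_2t}$ with $|c_2|<c_1$, so it has tail order one. When the constraints are moments, the exact condition is
\[
(\log n)^{1/m}/m^{2/5}\to\infty .
\]
The degree must therefore be more than doubly exponential in $m$. In particular, the logarithm in Proposition \ref{pr:general} cannot be removed.

\section{Conclusion}\label{sec:concl}

We characterize the degree sequences for which the PLR converges to every square-integrable likelihood ratio. Along these sequences, non-negativity costs essentially no accuracy. For Beta references and ratios bounded away from zero the thresholds are polynomial, and below them even strictly feasible programs can fail to converge.

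Our analysis uses population moments. Sample moments of growing order, and thresholds for ratios bounded away from zero on unbounded state spaces, are not treated here.

\appendix

\section{Polynomial inequalities}\label{sec:ineq}

This section collects known inequalities and simple consequences of them.

\paragraph{Change of variables.}
We substitute $t=x$ in case (A), $t=x^2$ in case (B), and $t=\cos x$ in case (C). Then $\PP$ is the image of the probability density $w$ given, respectively, by
\[
w=p,\qquad w(x)=|x|^{2a-1}p_0(x^2),\qquad w(x)\propto|\sin\tfrac x2|^{2a-1}|\cos\tfrac x2|^{2b-1}.
\]
In case (C), $w$ is periodic and is integrated over one period. Norms and inner products of functions of $x$ are taken with respect to $w$. In cases (A) and (B), $\int e^{c|x|^\beta}w<\infty$.

For an interval $I$, put $w(I):=\int_Iw$, and let $jI$ be the concentric interval $j$ times as long. A weight is \emph{regular} on an interval if all subintervals $I\subseteq I'$ satisfy
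\[
w(I)\le C\frac{|I|}{|I'|}w(I'),\qquad\text{and}\qquad w(I')\le Cw(I)\ \text{ if }|I'|\le7|I| .
\]
Since $a,b\ge1/2$, the weight $|x|^{2a-1}$ and the weight of case (C) are doubling and satisfy $w(I)\asymp|I|\max_Iw$. They are therefore regular on $\reals$.

\paragraph{Beta weights.}
Consider case (C). Let $T$ be a trigonometric polynomial of degree at most $k$, let $1\le s<\infty$, and put $w_k(x):=k\,w([x-1/k,x+1/k])$. For every doubling weight, \citet{mt00} prove
\begin{equation}\label{eq:bern}
\norm{T'}_s\le Ck\norm T_s,\qquad \int|T|^sw_k\asymp\int|T|^sw .
\end{equation}
Divide a period into $k$ equal intervals $U$. We have $\max_{9U}|T|^s\le Ck\int_{9U}(|T|^s+|T'/k|^s)$, and $kw(9U)\le Cw_k$ on $9U$. Hence
\begin{equation}\label{eq:mz}
\sum_Uw(9U)\max_{9U}|T|^s\le C\norm T_s^s .
\end{equation}
As $w(U)\ge ck^{-\gamma}$, this gives $\norm T_\infty\le Ck^\gamma\norm T_1$. Also $w_k(x+y)\le C(1+k|y|)^\gamma w_k(x)$. Therefore
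\begin{equation}\label{eq:nik}
\norm T_s\le Ck^{\gamma(1-1/s)}\norm T_1,\qquad
\norm{T(\cdot+y)}_s\le C(1+k|y|)^\gamma\norm T_s .
\end{equation}

Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $P_j$ the orthonormal Jacobi polynomials, put $V_mg:=\sum_j\chi(j/m)(g,P_j)P_j$. For Jacobi parameters $a-1,b-1\ge-1/2$, these operators are bounded on $L^1_\PP$ and $L^\infty_\PP$ uniformly in $m$ \citep{mh04}. In particular, $V_mg\to g$ uniformly for continuous $g$.

\paragraph{Exponential weights.}
The next two lemmas identify $\Omega_n$ as the relevant frequency. The logarithmic scale for $\beta=1$ goes back to \citet{fgr78}. Lemma \ref{le:nt} is a case of the inequalities of \citet{nt87}. We include short proofs.

\begin{lemma}\label{le:exp}
Let $\int e^{c|x|^\beta}w<\infty$ with $1\le\beta<\infty$. There is $c_0>0$ such that, for $|\omega|\le c_0\Omega_n$, some complex polynomial $e_\omega$ of degree at most $n/2$, measurable in $\omega$, satisfies $\norm{e^{i\omega\cdot x}-e_\omega}_4\le Ce^{-c\sqrt n}$.
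\end{lemma}

\begin{proof}
Put $j=n/2$. If $\beta>1$, the Taylor polynomial of degree $j-1$ has error at most $|\omega|^j\norm{|x|^j}_4/j!\le(C|\omega|j^{1/\beta-1})^j\le2^{-j}$, for small $c_0$.

If $\beta=1$, we use a generating function of Meixner--Pollaczek type. Write $\omega=|\omega|\nu$ with $|\nu|=1$, and let $F(z)=\exp(ic_1(\nu\cdot x)\operatorname{artanh}z)$. On the unit disc $|F|\le e^{c_1|x|}$, which lies in $L^4(w)$ for small $c_1$. The coefficient of $z^l$ is a polynomial in $x$ of degree at most $l$, and is bounded by $e^{c_1|x|}$ by Cauchy's estimate. At $z=\tanh(|\omega|/c_1)$ we have $F(z)=e^{i\omega\cdot x}$, and $1-z\ge n^{-1/2}$ if $|\omega|\le(c_1/4)\log n$. The terms with $l\ge j$ then sum to at most $e^{c_1|x|}\sqrt n\,e^{-\sqrt n/2}$ in modulus.
\end{proof}

By this lemma, if $g\in L^2(w)$ is orthogonal to all polynomials, then $gw$ has zero Fourier transform. So polynomials are dense in $L^2(w)$. Taking even parts in case (B), and using Weierstrass' theorem in case (C), we get $E_m(f)\to0$ for every reference law in this paper.

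\begin{lemma}\label{le:nt}
Let $1\le\beta<\infty$ and $\Lambda>0$. Every univariate polynomial $\sigma$ of degree at most $n$ satisfies $|\sigma(0)|\le C_{\beta,\Lambda}\,\Omega_n\int|\sigma(x)|e^{-\Lambda|x|^\beta}dx$.
\end{lemma}

\begin{proof}
Normalize the integral to one, and put $S(x)=\int_0^x\sigma$ and $X=2n^{1/\beta}$. Then $\log|S(x)|\le\Lambda|x|^\beta$. Chebyshev's bound on the growth of a polynomial outside $[-X,X]$ gives $\log|S(x)|\le Cn(1+\log(|x|/X))$ for $|x|\ge X$. In each half-plane, $\log|S|$ is at most its Poisson integral. So for $|z|\le1$,
\[
\log|S(z)|\le C+C|z|\Big(\int_2^Xx^{\beta-2}dx+\frac nX\Big)\le C+C|z|\Omega_n .
\]
Apply Cauchy's estimate for $S'(0)$ on the circle $|z|=1/(2\Omega_n)$.
\end{proof}

\paragraph{A Remez-type bound.}
For a convex body $U\subset\reals^d$, a subset $E$ of positive measure and $q\in\reals[t]_m$, \citet{bg73} show that $\sup_U|q|\le(4d|U|/|E|)^m\sup_E|q|$.

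\begin{lemma}\label{le:remez}
If $\PP$ has a density, there is $\kappa=\kappa(\PP,B)>0$ such that $(|q|,g)\ge\kappa^mN(q)$ for all $m\ge1$, $q\in\reals[t]_m$ and $g\in\FF_B$.
\end{lemma}

\begin{proof}
Choose a cube $U\supseteq[-1,1]^d$ and $\lambda>0$ such that $|E\cap U|\le\lambda$ implies $\PP(E)\le1/(4B^2)$. Expanding in products of Chebyshev polynomials gives $N(q)\le C^m\sup_U|q|$. So for small $\kappa$, the set $E=\{|q|<(2\kappa)^mN(q)\}$ satisfies $|E\cap U|\le\lambda$. Then $\int_Eg\,d\PP\le B\PP(E)^{1/2}\le1/2$. Integrating $|q|g$ over the complement of $E$ gives the claim.
\end{proof}

\section{Proofs}

\noindent\textit{Proposition \ref{pr:dual}}

\begin{proof}
(i) The set $\{\Pi_m\sigma:\sigma\in M_n,\ \norm\sigma\le\tau\}$ is compact and convex in $\reals[t]_m$, and its support function is $\tau H_n$.

(ii) The non-negative $g'\in L^2_\PP$ with $\Pi_mg'=\Pi_mf$ form a closed convex set containing $f$. Let $g$ be its element of least norm. Then $g\in\FF_B$, and every $g'$ in the set satisfies $\norm{g'-g}^2\le\norm{g'}^2-\norm g^2$. In particular,
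\[
\norm{f-g}^2\le\norm f^2-\norm{\Pi_mf}^2=E_m(f)^2 .
\]
Pointwise, $q\le(1+\eta)q_+-\eta|q|$. Hence
\[
(q,f)=(q,g)\le(1+\eta)\norm g\norm{q_+}-\eta\kappa N(q)\le(1+\eta)^2\norm gH_n(q).
\]
By (i), the PLR $\xi$ exists and $\norm\xi\le(1+\eta)^2\norm g$. Thus $\norm{\xi-g}^2\le((1+\eta)^4-1)B^2\le15\eta B^2$.
\end{proof}

\noindent\textit{Proposition \ref{pr:key}}

\medskip
The proof rests on a local estimate for the increments of a function that involve a positive value. Define
\[
\Delta_yu(x):=|u(x+y)-u(x)|\;\mathbf 1\{u(x)>0\text{ or }u(x+y)>0\}.
\]

\begin{lemma}\label{le:local}
Let $U$ be an interval of length $\ell$, let $w$ be regular on $9U$, and let $u\in C^3(9U)$. Put $M=\max_{9U}(\ell^2|u''|+\ell^3|u'''|)$. For $1\le s\le2$ and $|y|\le h\le\ell$,
\[
\int_U(\Delta_yu)^sw\le C\Big(\frac{|y|}h\Big)^s\Big[\int_{9U}u_+^sw+\Big(\frac h\ell\Big)^{2s+1}M^sw(9U)\Big].
\]
\end{lemma}

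\begin{proof}
Rescale so that $\ell=1$. Cover $U$ by consecutive cells $I$ of length $h$ that meet $U$, so that $7I\subseteq9U$. Put $d_I=\max_{3I}|u'|$ and $a_I=\max_{7I}|u''|$. On $I$ we have $\Delta_yu\le|y|d_I$. We may discard $I$ unless $d_I>0$ and $u>0$ somewhere in $3I$. Call a remaining cell \emph{good} if $|u'|\ge d_I/2$ throughout $7I$, and \emph{bad} otherwise.

If $I$ is good, $u$ is monotone on $7I$, so $u\ge hd_I/2$ on one of the two outermost cells of $7I$. By regularity, $d_I^sw(I)\le Ch^{-s}\int_{7I}u_+^sw$. Summing over good cells gives the first term.

If $I$ is bad, $u'$ varies by more than $d_I/2$ on $7I$, so $d_I\le14ha_I$. Let $I,I'$ be bad cells whose centres $x,x'$ are at distance $\rho\ge60h$. Then $a_{I'}\le a_I+\rho M$ and $|u''(x)|\ge a_I-4hM$. Taylor's formula gives $\rho|u''(x)|\le|u'(x)|+|u'(x')|+\rho^2M/2$. Therefore
\[
\rho a_I\le28ha_I+18h\rho M+\rho^2M/2,
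\]
which implies $a_I\le2\rho M$.

List the bad cells from left to right, and apply this to each cell and the one $60$ places later. The distances $\rho$ sum to at most $120$, and the last $60$ cells have $a_I\le M$. So $\sum_{\rm bad}a_I\le CM$, and hence $\sum_{\rm bad}a_I^s\le CM^s$. Since $w(I)\le Chw(9U)$, the bad cells contribute at most $C|y|^sh^{s+1}M^sw(9U)$. This is the second term.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:key}]
Let $u(x)=q(t)$ under the change of variables of Appendix \ref{sec:ineq}.

\emph{Step 1: smoothing.} We use a squared kernel of Jackson type. Let $\psi$ be the Fourier transform of the bump $\exp(-1/(1-|\omega|^2))\mathbf 1\{|\omega|<1\}$, normalized so that $\int\psi^2=1$. It is real and even, $\psi(0)>0$, and $|\psi(y)|\le Ce^{-c\sqrt{|y|}}$. For $\delta>0$ put $J(y)=\delta^{-d}\psi(y/\delta)^2$, and define
\[
v=J*u_+^{s-1},\qquad G^s=\int J(y)\norm{u_+(\cdot+y)}_s^s\,dy,\qquad \DD^s=\int J(y)\norm{\Delta_yu}_s^s\,dy ,
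\]
where $u_+^0=\mathbf 1\{u>0\}$. We have $|u_+(x+y)-u_+(x)|\le\Delta_yu(x)$, and $u(x)\ge u(x+y)-\Delta_yu(x)$ whenever $u(x+y)>0$. The inequalities of Minkowski, H\"older and Jensen, for the measure $J(y)w(x)\,dy\,dx$, give
\begin{equation}\label{eq:smooth}
\norm{u_+}_s\le G+\DD,\qquad (v,u)\ge G^{s-1}(G-\DD),\qquad \norm v\le\norm v_{s/(s-1)}\le G^{s-1}.
\end{equation}

\emph{Step 2: case (C).} Take $\delta=2/n$. Then $v$ is an even non-negative trigonometric polynomial of degree at most $n$, so it corresponds to an element of $M_n$. By \eqref{eq:smooth},
\begin{equation}\label{eq:HD}
\norm{u_+}_s\le H_n(q)+2\DD .
\end{equation}
Let $\delta\le h\le1/m$ and $X=\norm{u_+}_s+(mh)^{2+1/s}\norm u_s$. We bound $\norm{\Delta_yu}_s$ in three ranges.
\begin{itemize}
\item For $|y|\le h$, sum Lemma \ref{le:local} over $m$ intervals of length $2\pi/m$, and apply \eqref{eq:mz} and \eqref{eq:bern} to $u''$ and $u'''$. This gives $\norm{\Delta_yu}_s\le C(|y|/h)X$.
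\item For $h<|y|\le1/m$, the same bound with $|y|$ in place of $h$ gives $\norm{\Delta_yu}_s\le C(|y|/h)^3X$.
\item For $|y|>1/m$, \eqref{eq:nik} gives $\norm{\Delta_yu}_s\le C(m|y|)^{\gamma+3}\norm u_s\le C(|y|/h)^{\gamma+3}X$.
\end{itemize}
Integrating against $J$ yields $\DD\le C_1(\delta/h)X$, with $C_1\ge1$. Choose $h=4C_1\delta/\eta$. If $h\le1/m$, then \eqref{eq:HD} gives $\norm{u_+}_s\le H_n(q)+\eta X/2$, and (i) follows because $(1-\eta/2)^{-1}\le1+\eta$. If $h>1/m$, then $m/(\eta n)>1/(8C_1)$, and (i) is trivial for large $C$.

Part (ii) in case (C) follows by taking $s=2$ and $\eta=\theta^m$, since $\norm q\le N(q)$.

\emph{Step 3: the bound on $\DD$ in cases (A) and (B).} Let $s=2$ and $N(q)=1$. Put $k=m$ in case (A) and $k=2m$ in case (B). Then $u$ and its directional derivatives up to order three are bounded by $k^3(1+|x|)^k$. Take
\[
\delta=c_0^{-1}(KR_m)^{-2m/5},\qquad \ell=e^{-m},
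\]
with $c_0$ from Lemma \ref{le:exp}. For large $m$ we have $\ell/\delta\ge m^{cm}$ and $n\ge m^{cm}$. Call a quantity \emph{negligible} if it is $O(m^{-Am})$ for every $A$, uniformly in $q$ and $n$. The decay of $w$ and $\psi$ gives
\begin{equation}\label{eq:mom}
\int(2+|x|)^{2k}w\le(CR_m)^{2m},\qquad\int(1+|y|)^{2k}J\le m^{Cm},
\end{equation}
and both integrals remain at most $m^{Cm}$ with $4k$ in place of $2k$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tails}
\int_{|x|>m^2}(2+|x|)^{2k}w\quad\text{and}\quad\int_{|y|>\ell}(1+|y|)^{2k}J\quad\text{are negligible.}
\end{equation}

For large $m$, the definition of tail order shows that $w$ is regular, with a fixed constant, on every segment of length $9\ell$ in $\{|x|\le2m^2\}$. Let $\delta\le h\le\ell$ and $X=\norm{u_+}+(h/\ell)^{5/2}(CR_m)^m$. Given $0<|y|\le\ell$, consider each line parallel to $y$, and cover its part in $\{|x|\le m^2\}$ by consecutive intervals $U$ of length $\ell$. Apply Lemma \ref{le:local} with $\max(h,|y|)$ in place of $h$, noting that $M\le2k^3(2+|x|)^k$ for every $x\in9U$. Sum over $U$, integrate over the lines, and use \eqref{eq:mom}. The result is
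\[
\norm{\mathbf 1_{\{|x|\le m^2\}}\Delta_yu}\le C\big(|y|/h+|y|^3/h^3\big)X .
\]
By \eqref{eq:mom} and \eqref{eq:tails}, the regions $|x|>m^2$ and $|y|>\ell$ contribute a negligible amount to $\DD$. Hence, with $C_2\ge1$,
\begin{equation}\label{eq:Dbound}
\DD\le C_2(\delta/h)X+\text{negligible}.
\end{equation}

\emph{Step 4: passing to a sum of squares.} The function $x\mapsto\psi((x-y)/\delta)$ is an integral of exponentials $e^{i\omega\cdot x}$ with $|\omega|\le1/\delta\le c_0\Omega_n$, against a complex measure of total variation $C$. Replace each exponential by $e_\omega$ and take the real part. This gives a polynomial $S_y$ of degree at most $n/2$ within $Ce^{-c\sqrt n}$ of that function in $L^4(w)$. Put
\[
\sigma=\delta^{-d}\int_{|y|\le2m^2}u_+(y)S_y^2\,dy .
\]
This is an s.o.s.\ polynomial of degree at most $n$, because that cone is closed and convex. Moreover,
\[
\tau:=\norm{\sigma-v}\le m^{Cm}e^{-c\sqrt n}+\norm{J*(u_+\mathbf 1_{\{|y|>2m^2\}})} .
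\]
The first term is negligible. So is the second, by \eqref{eq:mom} and \eqref{eq:tails}, because $|y|>2m^2$ forces $|x|>m^2$ or $|x-y|>\ell$. In case (B), replace $\sigma$ by its even part. This does not increase $\tau$, and gives a polynomial in $t$ that belongs to $M_n$.

By \eqref{eq:smooth} and $H_n(q)\le\norm q$,
\[
G(G-\DD)\le(\sigma,u)+\tau\norm q\le GH_n(q)+2\tau\norm q .
\]
So $G\le\DD+H_n(q)+(2\tau\norm q)^{1/2}$, and \eqref{eq:HD} holds up to a negligible term. Choose $h=4C_2\delta\theta^{-m}$, which is at most $\ell$ for large $m$. By \eqref{eq:Dbound},
\[
\norm{u_+}\le H_n(q)+\theta^mX/2+\text{negligible}.
\]
Since $(h/\ell)^{5/2}(CR_m)^m\le(C'K^{-1}\theta^{-5/2})^m$, part (ii) follows.
\end{proof}

\noindent\textit{Theorem \ref{th:main}}

\begin{proof}
Clearly (d)$\Rightarrow$(c)$\Rightarrow$(b).

\emph{(a)$\Rightarrow$(d).} Take $\kappa$ from Lemma \ref{le:remez} and $0<\theta<\min(1,\rho^2)$. With $C$ from Proposition \ref{pr:key}(ii), choose $K\ge1$ such that $2BCK^{-1}\theta^{-5/2}\le\theta\kappa$. By (a), $\Omega_{n(m)}\ge(KR_m)^{2m/5}$ for large $m$. Proposition \ref{pr:dual}(ii) then applies with $\eta=\theta^m$, and gives the remainder $4B\theta^{m/2}$. This is at most $\rho^m$ for large $m$.

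\emph{(b)$\Rightarrow$(a).} Suppose that (a) fails. Then for some $K\ge1$ and all $m$ in an infinite set $\mathcal M$, we have $\Omega_{n}\le(KR_m)^{2m/5}$, where $n=n(m)$. We construct $f$ for which infinitely many programs are infeasible.

\emph{Step 1: thin shells.} For $z\in[R_m^2/8,R_m^2/4]$ and $0<\eps\le1/16$, let
\[
A(z,\eps)=\{t\in D:\ ||t|^2-z|\le\eps\}.
\]
On this set $1/4\le|t|\le3R_m/4$, so $C^{-m}\le p\le C$. Hence $\PP(A(z,\eps))\ge C^{-m}\eps$. We claim that every polynomial $\sigma\ge0$ on $D$ of degree at most $2n$ satisfies
\begin{equation}\label{eq:shell}
\int_{A(z,\eps)}\sigma\,d\PP\le C^m\eps\,\Omega_n\int\sigma\,d\PP .
\end{equation}

In case (A), let $t$ lie in the shell and let $e_i$ be a coordinate vector. Then $p(t+xe_i)\ge C^{-m}e^{-\Lambda|x|^\alpha}$ with a fixed $\Lambda$. Lemma \ref{le:nt} gives $\sigma(t)\le C^m\Omega_n\int(\sigma p)(t+xe_i)\,dx$. The shell is covered by its $d$ parts on which $|t_i|\ge1/(4\sqrt d)$, and each line parallel to $e_i$ meets the $i$th part in length at most $C\eps$. Fubini's theorem gives \eqref{eq:shell}.

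In case (B), fix an integer $j\ge a$. For $t$ in the shell, $w(x)\ge C^{-m}x^{2j}e^{-\Lambda|x-\sqrt t|^\beta}$. Apply Lemma \ref{le:nt} to $x^{2j}\sigma(x^2)$, centred at $\sqrt t$. This gives $\sigma(t)\le C^m\Omega_n\int\sigma\,d\PP$. In case (C), the same pointwise bound follows from \eqref{eq:mz}. In both cases the shell has length at most $C\eps$, so \eqref{eq:shell} holds.

For $m\in\mathcal M$, put $\eps=\eps_m=C_1^{-m}(KR_m)^{-2m/5}$. Here $C_1\ge16$ depends only on $\PP$, and is so large that the factor in \eqref{eq:shell} is at most $1/2$. Then
\begin{equation}\label{eq:unc}
\int\big((|t|^2-z)^2-\eps^2/2\big)\sigma\,d\PP\ge0\qquad\text{if }\sigma\ge0\text{ on }D,\ \deg\sigma\le2n .
\end{equation}

\emph{Step 2: adding one shell.} Let $\lambda\in(0,1)$ be a constant fixed below. Suppose that we have
\begin{itemize}
\item a compact set $Z\subset[0,\infty)$ and a bounded $F\ge0$ that vanishes unless $|t|^2\in Z$;
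\item a real monic univariate polynomial $g$ of degree $k$ with $\max_Z|g|<\lambda^k$.
\end{itemize}
Initially $Z=[0,\lambda/2]$, $F=\mathbf 1\{|t|^2\in Z\}$ and $g(v)=v$.

Take $m\in\mathcal M$ large. By Chebyshev's lower bound for monic polynomials, some $z\in[R_m^2/8,R_m^2/4]$ has $|g(z)|\ge2(R_m^2/32)^k$. Near $z$, $|g'|$ is at most a fixed power of $m$, while $\eps\le16^{-m}$. So $|g|\ge(R_m^2/32)^k$ on $[z-\eps,z+\eps]$. With $j=\lfloor(m-4)/(4k)\rfloor$ and $A=A(z,\eps/2)$, define
\[
q=\big((|t|^2-z)^2-\eps^2/2\big)\,g(|t|^2)^{2j},\qquad \phi=2^{-m}\PP(A)^{-1/2}\mathbf 1_A .
\]
Then $\deg q\le m$ and $\norm\phi=2^{-m}$. By \eqref{eq:unc}, $(q,\sigma)\ge0$ for all $\sigma\in M_n$. On the other hand, since $4kj\ge m-4-4k$,
\[
(q,\phi)\le-\frac{\eps^2}4\Big(\frac{R_m^2}{32}\Big)^{2kj}2^{-m}\PP(A)^{1/2}\le-(C_2K)^{-m}R_m^{-4-4k},
\]
where $C_2$ depends only on $\PP$. Also $(q,F)=O(R_m^4\lambda^{m/2})$ as $m\to\infty$. Fix $\lambda<(C_2K)^{-2}$. Then $(q,F+\phi)<0$ for large $m\in\mathcal M$.

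To restore the hypotheses for $F+\phi$, put $Z'=Z\cup[z-\eps,z+\eps]$ and $\tilde g(v)=g(v)^i(v-z)$, with $i=\lceil\sqrt m\rceil$. Write $\max_Z|g|=\vartheta\lambda^k$ with $\vartheta<1$. Then $|\tilde g|\le m^C\vartheta^i\lambda^{ki}$ on $Z$, and $|\tilde g|\le m^{Cki}16^{-m}$ on the new interval. Both bounds are below $\lambda^{ki+1}$ for large $m$.

\emph{Step 3: the limit.} Repeat Step 2 along $m_1<m_2<\cdots$. Let the sequence grow so fast that the later terms, of norms $2^{-m_l}$, together preserve each earlier strict inequality. The sum converges in $L^2_\PP$. After normalization it is a likelihood ratio $f$ with $(q_l,f)<0$ for every $l$, whereas $(q_l,\sigma)\ge0$ on $M_{n(m_l)}$. So the program is infeasible at every $m_l$.
\end{proof}

\noindent\textit{Proposition \ref{pr:general}}

\begin{proof}
Regard $\PP$ as a measure on $\reals^d$, with no change of variables. Put $\beta=1$, $k=R_m=m$, $\ell=e^{-m}$ and $\delta=c_0^{-1}(Km)^{-m}$. For any fixed $K$, the hypothesis gives $1/\delta\le c_0\log n(m)$ for large $m$.

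Step 1, \eqref{eq:mom}, \eqref{eq:tails} and the construction of $\sigma$ in the proof of Proposition \ref{pr:key} use only the exponential moment. Also, s.o.s.\ polynomials of degree at most $n$ belong to $M_n$ for each $D$. So \eqref{eq:HD} holds up to a negligible term when $N(q)=1$. For $|y|\le\ell$ we use the crude bound $\Delta_yu(x)\le m|y|(2+|x|)^m$. It gives $\DD\le\delta(Cm)^m+\text{negligible}$. Hence $\norm{q_+}\le H_n(q)+(C/K)^mN(q)$ for large $m$. Now argue as for (a)$\Rightarrow$(d) above.
\end{proof}

\noindent\textit{Proposition \ref{pr:linear}}

\begin{proof}
Take $J$ with $\delta=2/n$, put $\bar w=J*w$, and define
\[
Sg=J*\frac{J*(gw)}{\bar w}
\]
for even periodic $g$, that is, for functions of $t$. The operator $S$ preserves non-negativity and constants, and takes values in $\reals[t]_n$. It is self-adjoint, and $(Sg,g)=\int(J*(gw))^2/\bar w$. By the Cauchy--Schwarz inequality, $0\preceq S\preceq I$.

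Let $T$ be an even trigonometric polynomial of degree at most $2m$. Then
\[
|ST(x)-T(x)|\le\iint\frac{J(x-y)J(x'-y)w(x')}{\bar w(y)}\big(|T(x')-T(y)|+|T(y)-T(x)|\big)\,dx'dy .
\]
Integrating against $w$ and using \eqref{eq:bern} and \eqref{eq:nik},
\[
\norm{ST-T}_1\le2\int J(y)\norm{T(\cdot+y)-T}_1\,dy\le C(m/n)\norm T_1 .
\]
Since $w$ is doubling and $J\ge c/\delta$ on $[-c\delta,c\delta]$, we have $\int|x'-y|J(x'-y)w(x')\,dx'\le C\delta\bar w(y)$. With $\norm{T'}_\infty\le2m\norm T_\infty$, this gives $\norm{ST-T}_\infty\le C(m/n)\norm T_\infty$.

Put $V=V_m$. We have shown that $(I-S)V$ has norm at most $Cm/n$ on $L^1_\PP$ and on $L^\infty_\PP$. By duality, so does $V(I-S)$ on $L^\infty_\PP$. Define
\[
W=I-(I-V)(I-S)(I-V)=S+V(I-S)+(I-S)V-V(I-S)V .
\]
The first expression shows that $0\preceq W\preceq I$ and $\Pi_mW=W\Pi_m=\Pi_m$. The second shows that $Wf\in\reals[t]_n$ when $n\ge2m$, and that $Wf\ge\inf f-C(m/n)\sup f\ge0$. So $Wf$ is feasible, and the PLR $\xi$ satisfies $\norm\xi\le\norm{Wf}\le\norm f$.

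Let $e=f-\Pi_mf$, $g=We=Wf-\Pi_mf$ and $\zeta=\xi-\Pi_mf$. Optimality of $\xi$ gives $(\zeta,g-\zeta)\ge0$, that is, $\norm{\zeta-g/2}\le\norm g/2$. From $W^2\preceq W$ we get $\norm g^2\le(g,e)$. Therefore
\[
\norm{\xi-f}\le\norm{\zeta-g/2}+\norm{e-g/2}\le\tfrac12\norm g+\big(\norm e^2-\tfrac34\norm g^2\big)^{1/2}\le\tfrac2{\sqrt3}\norm e ,
\]
where the last step is the Cauchy--Schwarz inequality.
\end{proof}

\noindent\textit{Theorem \ref{th:poly}}

\medskip
Necessity relies on the following lemma.

\begin{lemma}\label{le:bump}
In case (C), let $F\ge0$ be bounded and equal to $1$ near $t=1$. For all large $m$ and all $n\ge m$, there are $q\in\reals[t]_m$ and a continuous $\phi\ge0$, supported in $[1-2m^{-2},1-m^{-2}/2]$, such that $(q,\sigma)\ge0$ on $M_n$ and $(q,F+\phi)<0$. Moreover, with $C$ independent of $F$,
\[
\norm\phi_r\le C(n/m)^{3-1/r}m^{-\gamma/r},\qquad 2\le r\le\infty .
\]
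\end{lemma}

\begin{proof}
Let $z=1-m^{-2}$ and $\eps=c_1/(mn)$. The interval $A=[z-\eps,z+\eps]$ corresponds to two arcs of length $\asymp c_1/n$, at distance $\asymp1/m$ from $x=0$. By \eqref{eq:mz} with $k=2n$ and regularity, $\int_A\sigma\,d\PP\le Cc_1\int\sigma\,d\PP$ for $\sigma\in M_{2n}$. Fix $c_1\le1/2$ with $Cc_1\le1/2$. Then $\PP(A)\asymp\PP(\frac14A)\asymp m^{1-\gamma}/n$.

Fix an integer $j$ with $2j>\gamma+4$, put $k=\lfloor m/j\rfloor$, and define
\[
Y(\cos x)=\Big(\frac{\sin(kx/2)}{k\sin(x/2)}\Big)^{2j},\qquad q=\big((t-z)^2-\eps^2/2\big)Y(t).
\]
Here $Y\ge0$ is a polynomial of degree at most $m-2$. As in \eqref{eq:unc}, $(q,\sigma)\ge0$ on $M_n$. Also $Y\ge c$ on $A$, and $Y(\cos x)\le C(1+m|x|)^{-2j}$ for $|x|\le\pi$. Hence
\[
\norm q_1\le C\int_0^\pi(x^2+m^{-2})^2(1+mx)^{-2j}x^{\gamma-1}dx\le Cm^{-4-\gamma}.
\]
Outside any fixed neighbourhood of $t=1$, $q=O(m^{-2j})$. So $(q,F)\le Cm^{-4-\gamma}$ for large $m$, with $C$ independent of $F$.

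Let $\phi$ be continuous with values in $[0,\Lambda]$, equal to $\Lambda$ on $\frac14A$ and zero outside $\frac12A$. Then
\[
(q,\phi)\le-c\Lambda\eps^2m^{1-\gamma}/n\le-c'\Lambda(m/n)^3m^{-4-\gamma}.
\]
Take $\Lambda=C(n/m)^3$ with $C$ large. The bound on $\norm\phi_r$ follows from $\norm\phi_r\le\Lambda\PP(A)^{1/r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:poly}]
\emph{Necessity.} Suppose that \eqref{eq:poly} fails. Along a subsequence of $m$, the functions of Lemma \ref{le:bump} satisfy $\norm\phi_r\to0$ if $r<\infty$. If $r=\infty$, they are uniformly bounded and $\norm\phi\to0$. Start from $F=1$ and add such functions one at a time. Choose them with disjoint supports, and so small that all earlier inequalities $(q,F+\phi)<0$ persist in the limit. For $r<\infty$, also make their $L^r_\PP$ norms summable. The normalized limit lies in $L^r_\PP$, is bounded away from zero, and makes infinitely many programs infeasible.

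\emph{Sufficiency.} For $r=\infty$ this is Proposition \ref{pr:linear}. Let $r<\infty$ and $s=r/(r-1)$, so that $2+1/s=3-1/r$. By \eqref{eq:poly}, $(m/n)^{2+1/s}=O(m^{-\gamma/r})$ and $n/m\to\infty$. Proposition \ref{pr:key}(i) and \eqref{eq:nik} give a constant $A\ge1$ such that, for large $m$ and all $q\in\reals[t]_m$,
\[
\norm{q_+}_s\le2H_n(q)+A\norm q_1,\qquad\norm{q_+}_1\le2H_n(q)+\tfrac14\norm q_1 .
\]
Fix $0<\eps<\inf f$. Choose $\Lambda>\eps$ such that $g=(f-\Lambda)_+$ has $\norm g_r\le\eps/(2A)$. Then
\[
(q,\eps+g)\le\eps\big(2\norm{q_+}_1-\norm q_1\big)+\norm g_r\norm{q_+}_s\le5\eps H_n(q).
\]
By Proposition \ref{pr:dual}(i), the program for $\eps+g$ has a feasible point of norm at most $5\eps$. The remainder $f-g-\eps=\min(f,\Lambda)-\eps$ is bounded above and away from zero. By Proposition \ref{pr:linear}, its program has a feasible point of norm at most $\norm f$ for large $m$.

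The sum of the two points is feasible for $f$. Since $\eps$ is arbitrary, $\limsup_m\norm{\xi^{(m)}_n}\le\norm f$. Thus
\[
\norm{\xi_n^{(m)}-\Pi_mf}^2=\norm{\xi_n^{(m)}}^2-\norm{\Pi_mf}^2\to0,
\]
and $\xi_n^{(m)}\to f$.
\end{proof}

\noindent\textit{Proposition \ref{pr:counter}}

\medskip
We first show that, on the boundary of feasibility, feasible points have too many zeros to be close to one.

\begin{lemma}\label{le:zeros}
In case (C) there is $c_*>0$ with the following property. If $n\ge2m$ and program \eqref{eq:program} is not strictly feasible, then every feasible $\sigma$ satisfies $\norm{\sigma-1}\ge c_*$.
\end{lemma}

\begin{proof}
Let $\sigma\ne0$ be feasible, with zero set $Z\subset[-1,1]$. Suppose that $|Z|\le(n-m)/2$. We claim that the evaluations at $Z$ and the moments up to order $m$ are linearly independent functionals on $\reals[t]_n$. Indeed, suppose that $(q,\cdot)$, with $q\in\reals[t]_m$, is a combination of these evaluations. Testing on $q\prod_{z\in Z}(t-z)^2$ gives $q=0$, and then all coefficients vanish. So some $e\in\reals[t]_n$ has $\Pi_me=0$ and $e=1$ on $Z$. For small $\eps>0$, $\sigma+\eps e$ is feasible and strictly positive, a contradiction. Hence $|Z|>n/4$.

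It remains to exclude a sequence of polynomials $\sigma$, of exact degrees $\nu\ge1$, with more than $\nu/4$ zeros in $[-1,1]$ and $\norm{\sigma-1}\to0$. We use the classical device of viewing a logarithmic derivative as a conjugate function. Put $u(x)=\sigma(\cos x)$. By \eqref{eq:bern}, $\norm{u'}/\nu\le C\norm{u-1}\to0$. So $u'/(\nu u)\to0$ in Lebesgue measure.

After reflecting roots in the unit circle, $|u(x)|$ is a constant times $\prod_{j=1}^{2\nu}|e^{ix}-\zeta_j|$, where all $|\zeta_j|\ge1$. At least one eighth of the $\zeta_j$ lie on the circle. The function
\[
\Phi(z)=\frac1{2\nu}\sum_{j=1}^{2\nu}\frac{\zeta_j+z}{\zeta_j-z}
\]
has positive real part in the unit disc, and $\Phi(0)=1$. On the circle, $\operatorname{Im}\Phi=u'/(\nu u)$ almost everywhere. The mean of $\operatorname{Re}\Phi$ over the circle is the fraction of $\zeta_j$ off the circle, which is at most $7/8$.

Now $\Psi=1/(1+\Phi)$ is analytic and bounded by one, with $\Psi(0)=1/2$ and $|\operatorname{Im}\Psi|\le|\operatorname{Im}\Phi|$. So $\operatorname{Im}\Psi\to0$ in $L^2(dx)$. By Parseval's identity, $\operatorname{Re}\Psi-1/2$ has the same $L^2(dx)$ norm. Hence $\Phi\to1$ in measure. By Fatou's lemma the means of $\operatorname{Re}\Phi$ have lower limit at least one, a contradiction.
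\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:counter}]
Let $O_m$ be the set of $F\in L^2_\PP$ whose program at $(m,n(m))$ is strictly feasible. It is open, since a feasible point for $F$ can be corrected by $\Pi_m(F'-F)$ to give one for $F'$. Let $O_m'$ be the set of $F$ with no feasible $\sigma$ satisfying $\norm{\sigma-1}\le c_*/2$. It is open by compactness. By Lemma \ref{le:zeros}, it contains the complement of $O_m$.

Start from $F_0=1$. Suppose that $F_j\ge1$ is continuous, equals $1$ near $t=1$, and lies in every $O_m$. Take $\phi$ from Lemma \ref{le:bump}, as in the necessity proof of Theorem \ref{th:poly}. Choose it so small that $F_j+\theta\phi\in O_1\cap\dots\cap O_j$ for all $\theta\in[0,1]$.

As $m\to\infty$, $V_m(F_j+\theta\phi)\to F_j+\theta\phi$ uniformly in $t$ and $\theta$. These polynomials match the moments up to order $m$, and have degree at most $2m\le n(m)$. So the whole segment lies in $O_m$ for all but finitely many $m$. It starts in every $O_m$ and ends outside one of them. Hence there is a first $\theta^*\in(0,1]$ at which it leaves some $O_{m_j}$, and necessarily $m_j>j$. At that point it lies in the open set $O'_{m_j}$. For $\theta$ slightly below $\theta^*$, the function $F_{j+1}=F_j+\theta\phi$ therefore lies in $O'_{m_j}$ and in every $O_m$.

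Choose the later perturbations so small that the limit $F$ remains in $O_1\cap\dots\cap O_j\cap O'_{m_j}$ for each $j$, and that $\norm{F-1}\le c_*/4$. As before, we can also ensure $F\in L^r_\PP$. Every program for $F$ is then strictly feasible. At each $m_j$, every feasible $\sigma$ has $\norm{\sigma-F}>c_*/4$. The program is positively homogeneous, so $f=F/(F,1)$ has the required properties.
\end{proof}

\end{document}
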